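# A Tight Time–Space Tradeoff for Subtraction-Free Neighborhood Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of a graph neural network aggregates the features in every node's neighborhood. A hierarchically aggregated computation graph (HAG) saves work by storing partial aggregates that several neighborhoods share. We determine how much of this saving survives in the worst case when memory is limited.

Suppose that a graph with at most $E$ edges has a HAG with at most $m\le E$ edges that counts each neighbor exactly once. Allow $S\le m$ reusable registers, and put $\sigma=E/m$ and $K=m/S$. For every fixed integer $r$ with $0\le r<S$, we compute all aggregates in

$$O\!\left(m\,K^{r-1}\,(K\sqrt\sigma)^{1/2^r}\right)$$

operations. For straight-line programs without subtraction, the best of these bounds is optimal in the worst case. Precisely, it is tight up to a factor $n^{o(1)}$ on $n$-node graphs with $E=n^2$, $m=n^\mu$ and $S=n^s$, for all fixed $1<\mu\le2$ and $0\le s\le\mu$. The lower bound lets the program choose any hierarchy and recompute any value, and it remains tight when the memory is polynomially larger than the input and output vectors.

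## 1 Introduction

Graph neural networks (GNNs) repeatedly combine the features of each node's neighbors, typically by a sum or a maximum. Overlapping neighborhoods make much of this work redundant. Jia et al. [1] introduced HAGs, which compute a shared partial aggregate once and keep it for later use.

Stored aggregates take memory. Jia et al. therefore bound their number by a parameter called *capacity*, and observe experimentally that training becomes faster as capacity grows. This leaves a basic question open: if a graph admits a large speedup, how much memory is needed to obtain it?

Two freedoms make the question difficult. An implementation can discard a partial aggregate and rebuild it later. It can also abandon the given hierarchy for one better suited to its memory. A lower bound has to account for both.

We answer the worst-case question for straight-line programs without subtraction. Consider an *exact* HAG, one that counts each neighbor once. Let $m$ be its size and $\sigma$ its speedup over direct aggregation. With $m/K$ registers, the worst-case slowdown relative to $m$ is

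$$\min_{r\ge0}\;K^{r-1}(K\sqrt\sigma)^{1/2^r},$$

up to subpolynomial factors, when the parameters are fixed powers of the number of nodes as in Theorem 1. Every $r$ is optimal in some range, so the tradeoff has infinitely many regimes (Table 1).

| Memory reduction $K$ | Best $r$ | Slowdown |
|---|---|---|
| $\sigma^{1/2}\le K$ | 0 | $\sigma^{1/2}$ |
| $\sigma^{1/6}\le K\le\sigma^{1/2}$ | 1 | $K^{1/2}\sigma^{1/4}$ |
| $\sigma^{1/14}\le K\le\sigma^{1/6}$ | 2 | $K^{5/4}\sigma^{1/8}$ |
| $\sigma^{1/30}\le K\le\sigma^{1/14}$ | 3 | $K^{17/8}\sigma^{1/16}$ |

*Table 1: The first four regimes.*

For example, suppose that an $n$-node graph has an exact HAG of size $n^{3/2}$. One register then suffices for time $O(n^{7/4})$. On some such graphs, even $n^{5/4}$ registers do not improve this exponent.

Our contributions are the following.

- **An algorithm.** We turn every exact HAG into a program that attains the bound above, for any associative and commutative aggregator. One register always preserves a speedup of $\Omega(\sqrt\sigma)$ (Theorem 2).
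- **A matching lower bound.** We construct graphs on which no monotone straight-line program achieves a better exponent. One family works for all memory sizes simultaneously, to within any prescribed error in the exponent (Theorem 3).
- **A separation between capacity and reusable memory.** On the same graphs, a HAG whose total number of aggregation nodes is polynomially below $m$ has nearly quadratic size (Theorem 4).

## 2 Related Work

**Hierarchical aggregation.** Jia et al. [1] and Porter and Wootters [2] study greedy searches for a good HAG with a bounded number of aggregation nodes. We take a good HAG as given and ask what is possible with less memory.

**Addition circuits.** Exact HAGs are SUM circuits for the adjacency matrix, and general HAGs are OR circuits [3, 4]. The classical lower bounds of Nechiporuk, Mehlhorn and Pippenger exclude large bicliques; see [3]. Our hard graphs have small HAGs and contain large bicliques, so we classify their bicliques instead.

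Bernstein et al. [5] proposed random edge deletion as a way to obstruct the restructuring of OR circuits, and we use it for that purpose. Their question concerns depth and was settled in [6]. Our preprocessing is related to grammar balancing [7, 8] and uses the merge operation of binomial queues [9].

**Time–space tradeoffs.** Pebbling bounds such as [10] concern the evaluation of one fixed circuit. Tompa [11] and Abrahamson [12] prove tradeoffs for linear maps that hold for broad classes of algorithms, including those that subtract. Those bounds assume write-once outputs and become trivial once the input vector fits in memory. Tradeoffs at superlinear space are known for resolution [13]. We know of no earlier tight tradeoff at superlinear space for monotone evaluation of a linear map.

**Directed reachability.** Our schedule uses the recursion of Savitch [14] on batches of vertices, an idea due to Barnes, Buss, Ruzzo and Schieber [15]. The closest lower bound in spirit is that of Edmonds, Poon and Achlioptas [16], for jumping automata that explore an unknown graph. In our setting the program is designed with complete knowledge of the graph, and we determine the time exponent exactly.

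## 3 HAGs with Reusable Memory

**Aggregation problem.** Let $G$ be a simple directed graph on a set $V$ of $n$ nodes, and let $\mathcal N(v)$ be the set of in-neighbors of $v$. Given features $x_u$ and an associative, commutative operation $\oplus$, we must compute

$$y_v=\bigoplus_{u\in\mathcal N(v)}x_u\qquad(v\in V).$$

### 3.1 HAG Definition

A *HAG* for $G$ is a directed acyclic graph with inputs $x_u$, outputs $y_v$ and additional *aggregation nodes*. Inputs have no incoming edges, and outputs have no outgoing edges. There is a path from $x_u$ to $y_v$ if and only if $u\in\mathcal N(v)$. The HAG is *exact* if this path is always unique. Sum aggregation requires exactness, while max aggregation does not.

The *size* of a HAG is its number of edges, and its *capacity* is its number of aggregation nodes. The quantity minimized in [1] is size minus capacity. It is within a factor of two of size when all aggregation nodes have in-degree at least two.

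### 3.2 Programs with Bounded Memory

A *program* has read-only input cells $x_u$, initially empty output cells $y_v$, and $S$ registers. It is a fixed sequence of instructions of the forms

$$R\leftarrow a,\qquad R\leftarrow a\oplus b,\qquad y_v\leftarrow y_v\oplus a.$$

Here $R$ is a register, and $a,b$ are inputs or previously written registers. The *time* is the number of instructions. The program may depend arbitrarily on $G$, and its text is not counted as working memory.

Our lower bounds apply to *monotone programs*. These have Boolean inputs, may use either $\vee$ or $\wedge$ in the second instruction, use $\vee$ in the third, and compute $y_v=\bigvee_{u\in\mathcal N(v)}x_u$. This covers two important cases.

- A program for max aggregation, even one that also uses min, is monotone on inputs in $\{0,1\}$.
- A program for sum aggregation, even one with positive scalar coefficients, becomes monotone when each value is replaced by the indicator that it is positive.

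For $\kappa,\lambda\ge0$, define

$$\varphi(\kappa,\lambda)=\inf_{r=0,1,2,\dots}\left[(r-1)\kappa+\frac{\kappa+\lambda/2}{2^r}\right].$$

Let $T(n,m,S)$ be the optimal time with $S$ registers, maximized over $n$-node graphs that have an exact HAG of size at most $m$.

**Theorem 1.** *Fix $1<\mu\le2$ and $0\le s\le\mu$. For sum aggregation, for max aggregation, and for monotone programs,*

$$T\big(n,\,n^\mu,\,\lfloor n^s\rfloor\big)=n^{\,\mu+\varphi(\mu-s,\;2-\mu)+o(1)}.$$

All proofs are in the appendices.

**Access to inputs and outputs.** For $s\ge1$, the theorem is unchanged if the program may freely read and overwrite its input and output cells. Such access can be simulated with $2n$ further registers and $O(n)$ further instructions.

## 4 HAG Scheduling Algorithm

### 4.1 Layering

The first step rewrites an exact HAG as $h$ consecutive layers of edges, with at most $2m$ nodes in each intermediate layer. For any $\delta_1,\dots,\delta_h\ge1$ with product $\sigma$, we can arrange that the $j$th layer has $O(m\delta_j)$ edges. The construction represents each partial aggregate by blocks whose sizes are distinct powers of two (Lemma 1).

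### 4.2 Scheduling Algorithm

Take $h=2^{r+1}$, and number the node layers $0,\dots,h$. Divide every intermediate layer into batches of $\lfloor S/(r+1)\rfloor$ nodes, with one smaller batch if necessary. The inputs form one batch, as do the outputs. Run Algorithm 1 as `Push(0, inputs, h, outputs)`.

**Algorithm 1.** Add the contribution of batch $X$ in layer $a$ to batch $Y$ in layer $b$.

```
Push(a, X, b, Y):
    if b = a + 1:
        for each edge (x, y) with x in X, y in Y and x nonempty:
            y <- y ⊕ x
    else:
        t <- (a + b) / 2
        for each batch Z of layer t:
            assign empty registers to Z
            Push(a, X, t, Z)
            Push(t, Z, b, Y)
            release the registers of Z
```

**Theorem 2.** *Let $G$ have at most $E$ edges and an exact HAG of size at most $m$. Let $r\ge0$ be an integer with $r+1\le S\le m\le E$, and put $K=m/S$ and $\sigma=E/m$. There is a program with $S$ registers, correct for every associative and commutative $\oplus$, whose time is at most*

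$$C_r\,m\,K^{r-1}(K\sqrt\sigma)^{1/2^r},\qquad C_r=2^{r+3}(5r+5)^r.$$

**Time complexity.** For fixed $r$, the program is constructed from the given HAG in polynomial time. It can then be used in every GNN layer on $G$.

## 5 Lower Bounds

### 5.1 Hard Graphs

Fix integers $D\ge2$ and $e\ge0$, and put $d=D+2e$ and $\nu=D+e$. Let $q\equiv1\pmod D$ be a large prime. Let $B_1,\dots,B_D$ be the cosets of the subgroup of $D$th powers in $\mathbb F_q^\times$, and write

$$\gamma(b)=(b,b^2,\dots,b^d).$$

Define a layered graph $\mathcal H_0$ as follows.

- The inner layers $W_0,\dots,W_D$ are copies of $\mathbb F_q^d=\mathbb F_q^D\times\mathbb F_q^e\times\mathbb F_q^e$.
- For each $b\in B_t$, there is an edge from $w\in W_{t-1}$ to $w+\gamma(b)\in W_t$.
- The input layer $W_{-1}$ and the output layer $W_{D+1}$ are copies of $\mathbb F_q^\nu$.
- The node $(w_1,w_2,w_3)\in W_0$ has an edge from input $(w_1,w_2)$.
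- The node $(w_1,w_2,w_3)\in W_D$ has an edge to output $(w_1,w_3)$.

We keep a random $q^{-o(1)}$ fraction of the edges to obtain $\mathcal H$. The hard graph $G_q$ is the bipartite graph on $W_{-1}\cup W_{D+1}$ that records which inputs reach which outputs in $\mathcal H$.

### 5.2 Time and Space

**Theorem 3.** *Fix $1<\mu\le2$ and $\varepsilon>0$. For every sufficiently large $n$, there is an $n$-node graph with an exact HAG of size at most $n^\mu$ and the following property. For every $1\le S\le n^\mu$, every monotone program with $S$ registers takes time at least*

$$n^{\,\mu+\varphi(\mu-\log_nS,\;2-\mu)-\varepsilon}.$$

The proof first shows that all the paths of $\mathcal H$ served by any one value meet a very small set of nodes. An arbitrary program therefore moves each path through $\mathcal H$ while holding only a few nodes at a time. Binary search over time identifies nested stages of this movement. Expansion bounds the entropy of a path at each stage, and an induction turns these bounds into the same recurrence that Algorithm 1 attains.

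### 5.3 Capacity

**Theorem 4.** *The graphs in Theorem 3 can be chosen so that every HAG for them, exact or not, with capacity at most $n^{\mu-\varepsilon}$ has size at least $n^{2-\varepsilon}$.*

In contrast, one reusable register gives time $O(n^{1+\mu/2})$ on these graphs.

## 6 Conclusion

We have determined the worst-case time exponent of subtraction-free aggregation on graphs with a small exact HAG, at every memory exponent. Layering followed by recursion on batches is optimal. Two questions remain open: whether subtraction improves the tradeoff, and what the tradeoff is for max aggregation when the given HAG need not be exact. Our results concern worst-case operation counts, and we make no claim about GPU running times.

## A Proof of Theorem 1

We first record some properties of $\varphi$. Let $\varphi_r$ be the $r$th expression in its definition. The difference

$$\varphi_r-\varphi_{r-1}=\kappa-(\kappa+\lambda/2)/2^r$$

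is nondecreasing in $r$ and vanishes at $\kappa=\lambda/(2^{r+1}-2)$. This gives the regimes in Table 1.

The coefficient $r-1+2^{-r}$ of $\kappa$ is nonnegative and nondecreasing in $r$. Hence

$$0\le\min_{r\le k}\varphi_r-\varphi\le\lambda/2^{k+1}.$$

It follows that $\varphi$ is continuous on $[0,\infty)^2$. It is also homogeneous of degree one, with $\varphi(0,\lambda)=0$ and $\varphi\le\lambda/2$.

For the upper bound, apply Theorem 2 with $E=n^2$ and $m=n^\mu$. If $s>0$, every fixed $r$ is allowed for large $n$ and gives the exponent $\mu+\varphi_r(\mu-s,2-\mu)$. If $s=0$, then $r=0$ is allowed, and it attains the infimum because $\mu\ge(2-\mu)/2$.

The lower bound follows from Theorem 3 and the reductions in Section 3.2, since $\varepsilon$ is arbitrary. ∎

## B Proof of Theorem 2

**Lemma 1.** *Under the assumptions of Theorem 2, let $h\ge2$, and let $\delta_1,\dots,\delta_h\ge1$ have product $\sigma$. Then $G$ has an exact HAG with node layers $0,\dots,h$ and edges only between consecutive layers, in which:*

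- *every intermediate layer has at most $2m$ nodes;*
- *at most $4m\delta_j$ edges enter layer $j$.*

*Proof.* Delete all nodes of the given HAG that lie on no input–output path. Each remaining node represents a set of inputs. By exactness, the set of a non-input node is the disjoint union of the sets of its predecessors.

A *block* of rank $0$ is an input. A block of rank $i+1$ is the disjoint union of two blocks of rank $i$. In topological order, we give each node a list of blocks of distinct ranks that partitions its set.

To merge two lists, scan the ranks upward as in binary addition. At each rank there are at most three blocks, including a carry. If there are at least two, join two of them and carry the result. A merge creates at most one new block of each rank, and there are at most $m$ merges. Thus there are at most $m$ blocks of each rank.

Put $i_0=0$ and $i_j=\lfloor\log_2(\delta_1\cdots\delta_j)\rfloor$. For $1\le j<h$, layer $j$ consists of all blocks of rank $i_j$ and one *remainder* for each output. The remainder is the union of the blocks of rank below $i_j$ in that output's list, and it is omitted if empty. At most $m$ outputs are nonempty, so the layer has at most $2m$ nodes.

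Let $k=2^{i_j-i_{j-1}}\le2\delta_j$. A block in layer $j$ is a disjoint union of $k$ blocks in layer $j-1$. A remainder is a disjoint union of the preceding remainder and at most $k-1$ such blocks. At most $2mk\le4m\delta_j$ edges therefore enter layer $j$.

Finally, $\mathcal N(v)$ is a disjoint union of its last remainder and at most $|\mathcal N(v)|/2^{i_{h-1}}$ blocks in layer $h-1$. This requires at most $m+E/2^{i_{h-1}}\le3m\delta_h$ edges in total. ∎

Now put $h=2^{r+1}$ and $\delta=(K\sqrt\sigma)^{1/2^r}$. We use induction on $r$.

If $\delta<K$, then $r\ge1$. The bound for $r-1$ is $C_{r-1}mK^{r-2}\delta^2\le C_rmK^{r-1}\delta$, and we are done.

Otherwise, apply Lemma 1 with $\delta_1=\delta_h=\delta/K$ and all other $\delta_j=\delta$. Their product is $\delta^h/K^2=\sigma$. Run Algorithm 1 on the resulting HAG.

**Correctness.** By induction on $b-a$, a call adds the value of $x\in X$ to $y\in Y$ once for every path from $x$ to $y$. Indeed, each such path meets exactly one batch of the middle layer.

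**Space.** At most $r+1$ intermediate batches are live at once, so $S$ registers suffice. Whether a register is empty is known when the program is constructed. Its first update is a copy, and no clearing instructions are needed.

**Time.** Each intermediate layer has at most $K'=5(r+1)K$ batches. A base call lies inside $r+1$ loops over batches. An edge fixes the iteration of one loop for each endpoint that it has in an intermediate layer. Edges in the first and last edge layers are thus processed at most $(K')^r$ times, and all other edges at most $(K')^{r-1}$ times. The total is at most

$$h\cdot4m\,(5r+5)^rK^{r-1}\delta=C_r\,mK^{r-1}\delta.\qquad∎$$

## C Proof of Theorem 3

Until Section C.6, $D$ and $e$ are fixed and $q\to\infty$. A *full path* runs from an input to an output.

### C.1 Unique Paths and Expansion

**Lemma 2.** *The graph $\mathcal H_0$ has $q^{d+D-o(1)}$ full paths, and any two of its nodes are joined by at most one directed path. For $1\le t\le D$, $X\subseteq W_{t-1}$ and $Y\subseteq W_t$, the number of edges from $X$ to $Y$ is at most*

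$$q^{1-d}|X||Y|+d\sqrt{q|X||Y|}.\tag{1}$$

*Proof.* A full path is specified by a node of $W_0$ and steps $b_t\in B_t$. There are $q^d((q-1)/D)^D$ choices.

The first $D$ coordinates of its input and output determine the power sums $\sum_tb_t^j$ for $1\le j\le D$. Since $q>D$, Newton's identities determine the multiset of the $b_t$. The disjoint cosets determine their order. The input supplies the first two components of the node in $W_0$, and the output and the steps supply the third. Thus a full path is determined by its endpoints. Every directed path extends to a full path, which proves uniqueness in general.

Weil's bound [17] states that a polynomial $f\in\mathbb F_q[x]$ of degree $1\le k<q$ satisfies $|\sum_x\chi(f(x))|\le(k-1)\sqrt q$, where $\chi(x)=\exp(2\pi ix/q)$. Choose $\beta\in B_t$. For $\xi\in\mathbb F_q^d\setminus\{0\}$ and $q>dD$,

$$\Big|\sum_{b\in B_t}\chi(\xi\cdot\gamma(b))\Big|=\frac1D\Big|\sum_{x\ne0}\chi\big(\xi\cdot\gamma(\beta x^D)\big)\Big|\le d\sqrt q.$$

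The characters of $\mathbb F_q^d$ form an orthogonal eigenbasis of the adjacency matrix between the two layers. The sums above are its nontrivial eigenvalues, and the trivial eigenvalue is $|B_t|\le q$. Separating the constant components of the indicators of $X$ and $Y$ and applying Cauchy–Schwarz gives (1). ∎

### C.2 Every Biclique Has Few Anchors

**Lemma 3.** *There is a subgraph $\mathcal H\subseteq\mathcal H_0$ with $q^{d+D-o(1)}$ full paths and the following property, for some $A=O(\log q)$. If every input in a set $X$ reaches every output in a set $Y$, then some set of at most $A$ nodes meets every path from $X$ to $Y$.*

We call such a set an *anchor set*. It may contain inputs and outputs.

*Proof.* We use the canonical Ramsey theorem [18]. For every $k$, any coloring of the pairs $i<j$ of a sufficiently large ordered set, with any number of colors, has a $k$-element subset on which it has one of four types:

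- *constant*: all pairs have the same color;
- *left*: two pairs have the same color exactly when their first elements agree;
- *right*: two pairs have the same color exactly when their second elements agree;
- *injective*: all pairs have different colors.

By iteration, there is a number $Q(\ell)$ such that any $D+1$ colorings on $Q(\ell)$ elements are all canonical on a common subset of size $2\ell$. Let $\ell=\ell(q)\ge2$ tend to infinity so slowly that $Q(\ell)\le\log q$. Keep each edge of $\mathcal H_0$ independently with probability $\rho=q^{-3d/\ell}=q^{-o(1)}$.

A *grid* consists of $\ell$ nodes in one layer, $\ell$ nodes in a later layer, and $\ell^2$ edge-disjoint paths joining each node of the first set to each node of the second. By Lemma 2, a grid is determined by its endpoints. The probability that some grid survives is at most

$$(D+3)^2q^{2d\ell}\rho^{\ell^2}=(D+3)^2q^{-d\ell}.$$

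The fraction of full paths that survive lies in $[0,1]$ and has mean $\rho^{D+2}$. It is therefore at least $\rho^{D+2}/2$ with probability at least $\rho^{D+2}/2=q^{-o(1)}$. We can thus fix a subgraph $\mathcal H$ with this many full paths and no grid.

Let $X,Y$ be as in the statement. Suppose that there are $Q(\ell)$ node-disjoint full paths $P_i$, from $u_i\in X$ to $v_i\in Y$. For $i<j$, let $P_{ij}$ be the path from $u_i$ to $v_j$ in $\mathcal H$. For every layer, color $(i,j)$ by the node of $P_{ij}$ in that layer. Restrict to $2\ell$ indices on which all these colorings are canonical. The input layer has left type, and the output layer has right type.

Suppose that some layer has a constant color $w$. For each index $i$ other than the first and last, $u_i$ reaches $w$ and $w$ reaches $v_i$. By uniqueness, $w$ lies on $P_i$. There are at least two such indices, contradicting disjointness.

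So no layer is constant. Take the last layer of left type and the first later layer of right type. All layers between them are injective. Take $i$ among the first $\ell$ indices and $j$ among the last $\ell$. The portions of the paths $P_{ij}$ between the two chosen layers form a grid, again a contradiction.

A maximal family of node-disjoint paths from $X$ to $Y$ thus has fewer than $Q(\ell)$ members. Its nodes meet every path from $X$ to $Y$, and there are at most $A=(D+3)Q(\ell)$ of them. ∎

Fix this $\mathcal H$. It is an exact HAG for $G_q$, of size at most $(q+1)q^d$. We identify the edges of $G_q$ with the full paths of $\mathcal H$. Adding isolated nodes to $G_q$ affects none of the arguments below.

### C.3 Following a Path Through a Program

Consider a monotone program for $G_q$ with $S$ registers and time $T$. Add idle steps to make $T$ a power of two, which at most doubles it. Time $i$ refers to the state after $i$ instructions.

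A monotone Boolean function $g$ *carries* the edge $(u,v)$ if

$$g(\mathbf 1_{\{u\}})=1\qquad\text{and}\qquad g(\mathbf 1_{V\setminus\mathcal N(v)})=0.$$

By monotonicity, these two conditions imply $u\in\mathcal N(v)$. The first depends only on $u$ and the second only on $v$, so the edges carried by $g$ form a biclique. Fix an anchor set for this biclique. For each carried path, fix one of its nodes in that set and call it the path's *anchor for $g$*.

We trace each edge $(u,v)$ backward through the program, as in the Karchmer–Wigderson game [19]. Some instruction adds to $y_v$ an operand that equals $1$ on $\mathbf 1_{\{u\}}$. This operand carries $(u,v)$, because $y_v$ must equal $0$ on $\mathbf 1_{V\setminus\mathcal N(v)}$. From this instruction onward, assign the edge to the cell $y_v$. Immediately before it, assign the edge to the operand's cell.

Going backward, keep the same cell until reaching an instruction that writes it. At least one operand of that instruction carries the edge, whether the instruction is a copy, an AND or an OR. Continue with that operand. The trace ends in $x_u$.

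Each full path $P$ now has an anchor at every time. In a register, use its anchor for the stored function. In an input or output cell, use the corresponding endpoint of $P$. Let $\pi_i(P)\in\{-1,\dots,D+1\}$ be the layer of the anchor at time $i$, and let $p_t$ be the node of $P$ in $W_t$. The construction gives three properties.

- **(T1)** $\pi_0(P)=-1$ and $\pi_T(P)=D+1$.
- **(T2)** At any fixed time, all anchors in inner layers belong to one set of at most $SA$ nodes.
- **(T3)** For fixed $i$, the paths with $\pi_{i-1}(P)\ne\pi_i(P)$ have at most $2A^2$ different pairs of anchors at times $i-1$ and $i$.

For (T3), the earlier cell must be an operand of instruction $i$, and the later cell must be its target. We do not assume that $\pi_i(P)$ increases with $i$.

A *window* is a pair of integers $0\le a<b\le D$. For each window and path, perform the following binary search, starting with the time interval $[0,T]$.

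1. If the interval has length one, stop and put $z_{ab}=*$.
2. Otherwise, let $z=\pi_i(P)$ for its midpoint $i$. If $z\le a$, continue in the right half. If $z\ge b$, continue in the left half.
3. If $a<z<b$, stop and put $z_{ab}=z$.

Let $J_{ab}$ be the final interval. By (T1), the anchor's layer is at most $a$ at the start of $J_{ab}$ and at least $b$ at its end. Note that $z_{a,a+1}=*$.

If $a\le a'<b'\le b$, the search for $(a',b')$ begins with all the moves of the search for $(a,b)$. Hence

$$J_{a'b'}\subseteq J_{ab}.\tag{2}$$

### C.4 Entropy Inequalities

We use a standard regularization lemma; compare [20].

**Lemma 4.** *Let $U_1,\dots,U_k$ be functions on a nonempty finite set $\mathcal P$, and put $\Lambda=(1+\log_2|\mathcal P|)^k$. There is a subset of size at least $|\mathcal P|/(2\Lambda)$ on which the nonempty fibers of each $U_i$ differ in size by a factor of at most $4k\Lambda$.*

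*Proof.* Classify each element by the sizes of its $k$ fibers, rounded down to powers of two. Keep a largest class, with rounded sizes $d_1,\dots,d_k$. It has at least $|\mathcal P|/\Lambda$ elements and meets at most $|\mathcal P|/d_i$ fibers of $U_i$.

Repeatedly delete any fiber of any $U_i$ with fewer than $d_i/(2k\Lambda)$ remaining elements. This removes at most $|\mathcal P|/(2\Lambda)$ elements in total. Each remaining fiber of $U_i$ has size between $d_i/(2k\Lambda)$ and $2d_i$. ∎

Consider any sequence of programs for the graphs $G_q$, with $q\to\infty$, for which the finite limits

$$c=\lim\log_qT-d,\qquad\kappa=d-1-\lim\log_qS$$

exist. We will prove

$$c\ge\varphi\big(\max(\kappa,0),\,D\big).\tag{3}$$

First restrict the full paths to a largest class on which all the $z_{ab}$ and all the lengths of the $J_{ab}$ are constant. There are only $(\log q)^{O(1)}$ classes. The intervals are dyadic, so by (2), $J_{ab}$ is now a function of $J_{a'b'}$ whenever $a\le a'<b'\le b$.

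Next apply Lemma 4 to all the functions $J_{ab}$ and $(J_{ab},p_t)$. Let $P$ be uniform on the remaining paths, and measure entropy in base $q$. Then

$$H(P)=d+D-o(1).$$

Pass to a subsequence on which all $z_{ab}$ are constant and the following bounded quantities converge:

$$\begin{aligned}
f_{ab}(t)&=d-\lim H(p_t\mid J_{ab})&&(0\le t\le D),\\
R_{ab}(t)&=1-\lim H(p_t\mid p_{t-1},J_{ab})&&(1\le t\le D),\\
L_{ab}(t)&=1-\lim H(p_{t-1}\mid p_t,J_{ab})&&(1\le t\le D).
\end{aligned}$$

They measure what the time interval reveals about a node, a step to the right and a step to the left. Define the *budget* of a window by

$$\beta_{ab}=c-\sum_{t=1}^{a}L_{ab}(t)-\sum_{t=b+1}^{D}R_{ab}(t).$$

**Lemma 5.** *The following statements hold for every window $(a,b)$. We omit the subscripts $ab$.*

1. *We have $f\ge0$, $\;0\le R,L\le1$, and $f(t)-f(t-1)=R(t)-L(t)$.*
2. *Passing to a subwindow does not decrease any $R(t)$ or $L(t)$.*
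3. *If $f(t-1)+f(t)\ge1$, then $R(t)+L(t)\ge1$.*
4. *If $z\ne*$, then $f(z)\ge\kappa+1$.*
5. *If $z=*$, then $b-a\le\beta$.*

*Proof.* (1) Inner layers have $q^d$ nodes, and the degrees between them are at most $q$. The identity follows by expanding $H(p_{t-1},p_t\mid J)$ in both orders.

(2) The interval of a subwindow determines $J$, and further conditioning does not increase entropy.

(3) By Lemma 4, every value of $J$ has probability $q^{-H(J)+o(1)}$, uniformly over the values. The analogous statement holds for $(J,p_t)$. Given any value of $J$, the support of $p_t$ therefore has size $q^{d-f(t)+o(1)}$, and likewise for $p_{t-1}$.

Put $F=f(t-1)+f(t)\ge1$. The edge bound in Lemma 2 gives

$$H(p_{t-1},p_t\mid J)\le d+\max\Big(1-F,\frac{1-F}2\Big)+o(1)=d+\frac{1-F}2+o(1).$$

Consequently,

$$(1-R(t))+(1-L(t))=2\lim H(p_{t-1},p_t\mid J)-(2d-F)\le1.$$

(4) The interval $J$ determines its midpoint, at which the anchor is $p_z$. By (T2), $H(p_z\mid J)\le\log_q(SA)$.

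(5) Here $J$ is one instruction, during which the anchor moves from a layer at most $a$ to a layer at least $b$. By (T3) and uniqueness of paths, $H(p_a,\dots,p_b\mid J)=o(1)$. Also $H(J)\le\log_qT$. The inner nodes determine $P$, so the chain rule gives

$$H(P)\le\log_qT+o(1)+\sum_{t=1}^aH(p_{t-1}\mid p_t,J)+\sum_{t=b+1}^DH(p_t\mid p_{t-1},J).$$

In the limit, this reads $d+D\le d+a+(D-b)+\beta$. ∎

### C.5 The Recurrence

If $\kappa\le0$, Lemma 5(5) for the window $(0,1)$ gives $c\ge1$, which implies (3). Assume from now on that $\kappa>0$.

For real $x$, define

$$\Psi(x)=\max_{r\ge0}\Big[2^{r+1}\big(x-(r-1)\kappa\big)-2\kappa\Big].$$

The maximum exists because the terms tend to $-\infty$. Every term has slope at least two, so both $\Psi(x)$ and $\Psi(x)-x$ are increasing. Separating the term $r=0$ gives

$$\Psi(x)=2\max\big(x,\;\kappa+\Psi(x-\kappa)\big).\tag{4}$$

**Lemma 6.** *Every window satisfies $b-a\le\Psi(\beta_{ab})$.*

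*Proof.* We use induction on $b-a$ and again omit the subscripts $ab$. If $z=*$, then $0<b-a\le\beta\le\Psi(\beta)$ by Lemma 5(5). This includes the base case.

Otherwise $a<z<b$ and $f(z)\ge\kappa+1$. Let $a'$ be the largest index in $[a,z]$ with $f(a')<1$, or let $a'=a$ if there is none. Let $b'$ be the smallest index in $[z,b]$ with $f(b')<1$, or let $b'=b$ if there is none. Then $a'<z<b'$, and $f\ge1$ strictly between $a'$ and $b'$. Put

$$R^*=\sum_{t=a'+1}^{b'}R(t),\qquad L^*=\sum_{t=a'+1}^{b'}L(t).$$

For each $t$ in these sums, at least one of $t-1$ and $t$ lies strictly between $a'$ and $b'$. Lemma 5(3) gives

$$b'-a'\le R^*+L^*.\tag{5}$$

We claim that

$$(a'-a)+R^*\le\max\big(\beta,\;\kappa+\Psi(\beta-\kappa)\big).\tag{6}$$

**Case 1: $a'=a$.** Apply parts (5) and (2) of Lemma 5 to the subwindow $(a,a+1)$:

$$1\le\beta_{a,a+1}\le\beta-\sum_{t=a+2}^bR(t).$$

Since $R(a+1)\le1$, we obtain $R^*\le\beta$.

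**Case 2: $a'>a$.** Now $f(a')<1$, so Lemma 5(1) gives

$$R^*\ge\sum_{t=a'+1}^{z}\big(R(t)-L(t)\big)=f(z)-f(a')\ge\kappa.$$

By Lemma 5(2), $\beta_{aa'}\le\beta-R^*$. The induction hypothesis and the monotonicity of $\Psi(x)-x$ imply

$$(a'-a)+R^*\le\Psi(\beta-R^*)+R^*\le\Psi(\beta-\kappa)+\kappa.$$

This proves (6). The statements of Lemma 5 are invariant under reversing the layers and exchanging $L$ with $R$. The same bound therefore holds for $(b-b')+L^*$. Adding the two bounds and using (5) and (4) gives $b-a\le\Psi(\beta)$. ∎

The window $(0,D)$ has budget $c$. By Lemma 6, some $r$ satisfies $D\le2^{r+1}(c-(r-1)\kappa)-2\kappa$. Equivalently,

$$c\ge(r-1)\kappa+\frac{\kappa+D/2}{2^r},$$

which proves (3).

### C.6 Choice of Parameters

Given $\mu$ and $\varepsilon$, choose a large integer $\nu$, and put

$$e=\lfloor(\mu-1)\nu\rfloor-2,\qquad D=\nu-e,\qquad d=\nu+e.$$

Then $e\ge0$, $D\ge2$ and $d+2\le\mu\nu$. As $\nu\to\infty$, we have $d/\nu\to\mu$ and $D/\nu\to2-\mu$. The function $\varphi$ is uniformly continuous on compact sets (Appendix A). We may therefore fix $\nu$ so that, for all $s\in[0,\mu]$,

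$$\frac d\nu+\varphi\Big(\max\Big(\frac{d-1}\nu-s,\,0\Big),\,\frac D\nu\Big)\ge\mu+\varphi(\mu-s,2-\mu)-\frac\varepsilon2.\tag{7}$$

We also require $(d-1)/\nu>\mu-\varepsilon$.

For large $n$, let $q$ be the largest prime with $q\equiv1\pmod D$ and $2q^\nu\le n$. The prime number theorem for arithmetic progressions gives $\log_qn\to\nu$. Pad $G_q$ to $n$ nodes with isolated nodes. Its exact HAG has size at most $(q+1)q^d\le q^{d+2}\le n^\mu$.

Suppose that the claimed bound fails on these graphs for infinitely many $n$. The offending programs have $S,T\le n^2$, so we can pass to a subsequence on which $\log_nS$ converges to some $s\in[0,\mu]$ and $\log_nT$ converges. By (3) and homogeneity, the latter limit is at least the left side of (7). By assumption, it is at most $\mu+\varphi(\mu-s,2-\mu)-\varepsilon$. This is a contradiction. ∎

## D Proof of Theorem 4

Use the graphs of Section C.6. They have $q^{d+D-o(1)}=n^{2-o(1)}$ edges. Consider any HAG for one of them with capacity at most $n^{\mu-\varepsilon}$, which is at most $q^{d-1}$ for large $n$.

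The inputs that reach an aggregation node and the outputs that it reaches form a biclique. Give the node an anchor set from Lemma 3. Give each input and output the anchor set consisting of itself.

An inner node of $\mathcal H$ lies on at most $q^D$ full paths. At most $Aq^{d+D-1}$ full paths therefore meet an inner node of any anchor set. Discard them, leaving $n^{2-o(1)}$ full paths.

For a remaining path, with endpoints $(u,v)$, follow a route from $x_u$ to $y_v$ in the given HAG. The anchor set of every node on this route meets the path, so it contains $u$ or $v$. The first contains $u$ and the last contains $v$. Hence some edge of the route has $u$ in the anchor set of its tail and $v$ in the anchor set of its head.

One edge can play this role for at most $A^2$ pairs $(u,v)$. Since $A=O(\log n)$, the HAG has $n^{2-o(1)}$ edges. ∎
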